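\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}

\title{\textbf{Sharp Stagnation Bounds for the Power-Relaxed Greedy Algorithm in Hilbert Spaces}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bern\'a and Garc\'ia showed that the Power-Relaxed Greedy Algorithm (PRGA), whose steps are $m^{-\alpha}$, can stay at a positive distance from its target when $\alpha>1$. Their lower bound is a multiple of $P_\alpha=\prod_{k\ge2}(1-k^{-\alpha})$, which behaves like $e^{-1/(\alpha-1)}$ as $\alpha\to1^+$. We prove that the worst-case error over all dictionaries lies between $\sigma_\alpha-P_\alpha/2$ and $\sigma_\alpha+P_\alpha$ for an explicit $\sigma_\alpha$. This gives its exact asymptotics,
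$(\pi/(8(\alpha-1)))^{1/4}(2e)^{-1/(2(\alpha-1))}$, which is exponentially larger than $P_\alpha$. The same exponential rate already occurs in $\mathbb R^3$. In the plane, by contrast, the worst limiting error is exactly $2P_\alpha/(2^\alpha-1)$ for $1<\alpha\le\log_23$.
\end{abstract}

\section{Introduction}
A relaxed greedy algorithm approximates an element of a Hilbert space by moving, at each step, a prescribed fraction of the way towards the atom best correlated with the residual. DeVore and Temlyakov \cite{DT} used the fraction $1/m$ and obtained an error of order $m^{-1/2}$ on the convex hull of any dictionary. Apart from its first step, their method is the Frank--Wolfe algorithm for a squared distance, also known as herding (see \cite{BLO}).

Garc\'ia \cite{G} considered the fractions $m^{-\alpha}$, proved convergence for $0<\alpha\le 1$, and asked whether some $\alpha>1$ gives a faster rate. Bern\'a and Garc\'ia \cite{BG} answered with an example in the plane whose error stays bounded away from zero, and Bern\'a \cite{B} extended the example to two atoms at any angle. Both proofs rest on one observation: the first approximant keeps a weight of at least $P_\alpha>0$ in all later ones, so a fixed part of the first error is never corrected.

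The purpose of this work is to measure the failure. We show that in dimension three or more the first error is not its main source when $\alpha$ is close to $1$. Every later step can leave a permanent error of its own, and in the worst case these errors add up like orthogonal vectors. We obtain upper and lower bounds whose ratio tends to one as $\alpha\to1^+$. In the plane this accumulation is impossible, and there we find the exact worst case for a whole interval of exponents.

The paper is organized in four further sections. Section \ref{notation} recalls the known results and states the new ones. Section \ref{proofmain} contains the proof of the main result, Theorem \ref{main}. Section \ref{cases} evaluates the bounds in some explicit cases. Section \ref{dimension} treats dimensions two and three, and identifies the dictionaries for which stagnation occurs.

\section{Notation and main results}\label{notation}
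Throughout, $\mathbb H$ is a real Hilbert space. A \textit{dictionary} is a set $\mathcal D=-\mathcal D$ of unit vectors, called \textit{atoms}, whose span is dense in $\mathbb H$. The class $A_1(\mathcal D)$ is the closed convex hull of $\mathcal D$. We write $u\sim v$ when $u/v\to1$.

\subsection{The PRGA and the known estimates}
\noindent\textbf{Power-Relaxed Greedy Algorithm (PRGA).}
Let $\alpha>0$, $f\in A_1(\mathcal D)$ and $r_0:=f$. For $m\ge1$, choose $g_m\in\mathcal D$ maximizing $\langle r_{m-1},g\rangle$ over $g\in\mathcal D$, and put
\[
\mathcal T_1^r(f):=\langle f,g_1\rangle g_1,\qquad
\mathcal T_m^r(f):=\Bigl(1-\frac1{m^\alpha}\Bigr)\mathcal T_{m-1}^r(f)+\frac1{m^\alpha}\,g_m\quad(m\ge2),
\]
\[
r_m:=f-\mathcal T_m^r(f).
\]

We only consider pairs $(\mathcal D,f)$ for which the maximizers required by the algorithm exist. They need not be unique, and each sequence of choices is called a \textit{realization}. The case $\alpha=1$ is the Relaxed Greedy Algorithm (RGA). The following estimate is due to \cite{DT} for $\alpha=1$ and to \cite{G} in general.

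\begin{theorem}\label{known1}
If $0<\alpha\le1$ and $f\in A_1(\mathcal D)$, then $\|r_m\|\le 2m^{-\alpha/2}$ for all $m\ge1$.
\end{theorem}

For $\alpha>1$ the product $P_\alpha:=\prod_{k\ge2}(1-k^{-\alpha})$ is positive. The main theorem of \cite{BG} is the case $\mu=0$ of the next statement, and the general case is in \cite{B}.

\begin{theorem}\label{known2}
Let $\alpha>1$, let $x_1,x_2$ be unit vectors with $\langle x_1,x_2\rangle=\mu\in[0,1)$, and let $0<b<1/2$. For $\mathcal D=\{\pm x_1,\pm x_2\}$ and $f=(1-b)x_1+bx_2$,
\[
\inf_{m\ge1}\|r_m\|\ge b(1-\mu)\sqrt{\frac{1+\mu}{2}}\;P_\alpha .
\]
\end{theorem}

The right-hand side is always less than $P_\alpha/(2\sqrt2)$. This leaves the following problem.

\begin{question}
For $\alpha>1$, how far from $f\in A_1(\mathcal D)$ can the PRGA remain? Is $P_\alpha$ the true order of this distance?
\end{question}

\subsection{The worst case over all dictionaries}
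For $\alpha>1$ the residuals converge, because $\|r_m-r_{m-1}\|\le2m^{-\alpha}$. For $d\in\{2,3,\dots,\infty\}$ define
\[
L_d(\alpha):=\sup_{\mathcal D,f}\ \inf_{\text{realizations}}\ \inf_{m\ge1}\|r_m\|,
\qquad
U_d(\alpha):=\sup_{\mathcal D,f}\ \sup_{\text{realizations}}\ \lim_{m\to\infty}\|r_m\|,
\]
where $\mathcal D$ is a dictionary of $\mathbb R^d$ (of $\ell_2$ if $d=\infty$) and $f\in A_1(\mathcal D)$. Clearly $L_d\le U_d$. We bound $L_d$ from below and $U_d$ from above, so our estimates do not depend on how ties are broken. The quantity that replaces $P_\alpha$ is
\[
\sigma_\alpha:=\Biggl(\sum_{k=1}^\infty\frac1{k^{2\alpha}}\prod_{j>k}\Bigl(1-\frac1{j^\alpha}\Bigr)^2\Biggr)^{1/2}.
\]
The first term of the series is $P_\alpha^2$, so $\sigma_\alpha>P_\alpha$.

\begin{theorem}\label{main}
Let $\alpha>1$.
\begin{enumerate}
\item For every dictionary $\mathcal D$ of a Hilbert space, every $f\in A_1(\mathcal D)$ and every realization,
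\[
\lim_{m\to\infty}\|f-\mathcal T_m^r(f)\|\le\sigma_\alpha+P_\alpha .
\]
\item There are a dictionary $\mathcal D$ of $\ell_2$ and $f\in A_1(\mathcal D)$ such that every realization satisfies
\[
\inf_{m\ge1}\|f-\mathcal T_m^r(f)\|\ge\sigma_\alpha-\frac{P_\alpha}{2}.
\]
\item As $\alpha\to1^+$, we have $P_\alpha\sim e^{-1/(\alpha-1)}$ and
\[
L_\infty(\alpha)\sim U_\infty(\alpha)\sim\sigma_\alpha\sim
\Bigl(\frac{\pi}{8(\alpha-1)}\Bigr)^{1/4}(2e)^{-\frac1{2(\alpha-1)}} .
\]
\end{enumerate}
\end{theorem}

The lower bound exceeds that of Theorem \ref{known2} for every $\alpha>1$. Since $\sqrt{2e}<e$, their ratio grows exponentially in $1/(\alpha-1)$. Indeed, the worst case is $P_\alpha^{\theta+o(1)}$ with $\theta=(1+\ln2)/2=0.846\ldots$

\subsection{The role of the dimension}
Write $P_{\alpha,m}:=\prod_{k=2}^m(1-k^{-\alpha})$, with $P_{\alpha,1}=1$. The next result shows that no planar example can improve Theorem \ref{known2} by more than a constant factor.

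\begin{theorem}\label{plane}
Let $\alpha\ge1$, let $\mathcal D$ be any dictionary of $\mathbb R^2$ and let $f\in A_1(\mathcal D)$. Every realization satisfies
\[
\|f-\mathcal T_m^r(f)\|\le\max\Bigl\{\frac2{2^\alpha-1},\,1\Bigr\}P_{\alpha,m},\qquad m\ge1.
\]
If $\alpha\le\log_23$, this bound is best possible for each $m\ge2$. Moreover,
\[
U_2(\alpha)=\frac{2P_\alpha}{2^\alpha-1}\qquad\text{for }1<\alpha\le\log_23,
\]
and $L_2(\alpha)\sim U_2(\alpha)\sim2e^{-1/(\alpha-1)}$ as $\alpha\to1^+$.
\end{theorem}

One more dimension is enough to reach the exponential rate of Theorem \ref{main}.

\begin{theorem}\label{space}
For $1<\alpha\le2$ there are a dictionary $\mathcal D$ of $\mathbb R^3$ with twelve atoms and $f\in A_1(\mathcal D)$ such that every realization satisfies
\[
\inf_{m\ge1}\|f-\mathcal T_m^r(f)\|\ge10^{-3}\,(2e)^{-\frac1{2(\alpha-1)}}.
\]
For every $3\le d\le\infty$,
\[
\lim_{\alpha\to1^+}(\alpha-1)\ln L_d(\alpha)=\lim_{\alpha\to1^+}(\alpha-1)\ln U_d(\alpha)=-\frac{1+\ln2}{2}.
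\]
\end{theorem}

For $3\le d<\infty$ our upper and lower bounds differ by a factor of order $(\alpha-1)^{-1/4}$. We do not determine the exact order in that range.

\section{Proof of Theorem \ref{main}}\label{proofmain}
We allow $\alpha\ge1$ and also treat a finite number of steps. Set
\[
W_m:=\frac1{P_{\alpha,m}},\qquad a_m:=\frac{W_m}{m^\alpha},\qquad B_m:=\sum_{k=1}^ma_k^2,\qquad S_m:=W_mr_m\qquad(m\ge1).
\]
This rescaling is standard for Frank--Wolfe methods (see, for instance, \cite{FG}). We collect its properties first.

\begin{lemma}\label{weights}
For $\alpha\ge1$ we have $1=a_1\ge a_2\ge\dots>0$, $W_m=a_1+\dots+a_m$ and $1\le B_m\le W_m$. Every realization satisfies
\begin{equation}\label{rec}
S_m=S_{m-1}+a_m(f-g_m),\qquad m\ge2,
\end{equation}
where $g_m$ maximizes $\langle S_{m-1},g\rangle$ over $\mathcal D$. If $\alpha>1$, the limits $W_\infty$ and $B_\infty$ are finite, $P_\alpha=1/W_\infty$ and $\sigma_\alpha=\sqrt{B_\infty}/W_\infty$.
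\end{lemma}

\begin{proof}
For $m\ge2$ we have $W_{m-1}=(1-m^{-\alpha})W_m$. Hence $W_m-W_{m-1}=a_m$ and
\[
\frac{a_m}{a_{m-1}}=\frac{(m-1)^\alpha}{m^\alpha-1}\le1 .
\]
This gives the first assertions. Multiplying $r_m=(1-m^{-\alpha})r_{m-1}+m^{-\alpha}(f-g_m)$ by $W_m$ gives \eqref{rec}. Finally, $a_k/W_\infty=k^{-\alpha}\prod_{j>k}(1-j^{-\alpha})$ when $\alpha>1$.
\end{proof}

The upper bound begins with the usual expansion of the squared norm, as in \cite{DT}. The term $1-\|f\|^2$ below is familiar from the Maurey--Jones--Barron estimate for variants that minimize the new error at each step (see \cite{BCDD}). The PRGA produces an additional term, which we control by summation by parts.

\begin{lemma}\label{upper}
For $\alpha\ge1$ and $f\in A_1(\mathcal D)$, every realization satisfies $\|S_n\|\le\sqrt{B_n}+1$ for all $n\ge1$.
\end{lemma}

\begin{proof}
Put $S_0:=0$, $u_1:=r_1$ and $u_k:=f-g_k$ for $k\ge2$, so that $S_k=S_{k-1}+a_ku_k$ for $k\ge1$. The greedy choice and $f\in A_1(\mathcal D)$ give $\langle S_{k-1},u_k\rangle\le0$. Therefore
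\begin{equation}\label{energy}
\|S_m\|^2\le\sum_{k=1}^ma_k^2\|u_k\|^2 .
\end{equation}
Let $\rho:=\|f\|\le1$ and $M:=\max_{k\le n}\|S_k\|$. Since $\|f-u_k\|\le1$, we have $\|u_k\|^2\le1-\rho^2+2\langle f,u_k\rangle$. Also,
\[
\sum_{k=1}^ma_k^2u_k=\sum_{k=1}^ma_k(S_k-S_{k-1})=a_mS_m+\sum_{k=1}^{m-1}(a_k-a_{k+1})S_k
\]
is a convex combination of $S_1,\dots,S_m$. Taking the maximum over $m\le n$ in \eqref{energy}, we get $M^2\le(1-\rho^2)B_n+2\rho M$. Thus
\[
(M-\rho)^2\le(1-\rho^2)B_n+\rho^2\le B_n .\qedhere
\]
\end{proof}

For the lower bound we use an equiangular dictionary. Let $(e_j)_{j\ge0}$ be an orthonormal basis of $\ell_2$, let $0<\mu\le1/2$, and define
\begin{equation}\label{equi}
f:=\sqrt\mu\,e_0,\qquad\varphi_j:=f+\sqrt{1-\mu}\,e_j,\qquad\mathcal D:=\{\pm\varphi_j:j\ge1\}.
\end{equation}
The averages $(\varphi_1+\dots+\varphi_N)/N$ converge to $f$. Hence $\mathcal D$ is a dictionary and $f\in A_1(\mathcal D)$.

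\begin{lemma}\label{twobounds}
Let $\alpha\ge1$. For the pair \eqref{equi}, a maximizer exists at every step, and every realization satisfies, for all $m\ge1$,
\begin{align}
\|r_m\|^2&\ge\frac{1-\mu}{W_m^2}\Bigl(B_m-\frac1{4\mu}\Bigr),\label{late}\\
\|r_m\|^2&\ge\frac{1-\mu}{m-1+1/\mu}.\label{early}
\end{align}
\end{lemma}

\begin{proof}
\noindent\emph{Step 1.} We show by induction that
\[
S_m=y_mf-\sqrt{1-\mu}\sum_{j\ge1}s_{m,j}e_j,
\]
where $y_m>0$, $|s_{m,j}|\le1$, and at most $m$ of the $s_{m,j}$ are nonzero. The first atom is some $\varphi_j$, and $S_1=f-\mu\varphi_j$. So $y_1=1-\mu$ and the only nonzero $s_{1,j}$ equals $\mu$.

For $m\ge2$,
\[
\langle S_{m-1},\pm\varphi_j\rangle=\pm\bigl(\mu y_{m-1}-(1-\mu)s_{m-1,j}\bigr).
\]
These correlations take finitely many values, one of which is $\mu y_{m-1}>0$. Thus the maximum exists and is at least $\mu y_{m-1}$. Together with \eqref{rec}, this leaves two possibilities.
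\begin{itemize}
\item If $g_m=\varphi_j$, then $s_{m-1,j}\le0$, $s_{m,j}=s_{m-1,j}+a_m$ and $y_m=y_{m-1}$.
\item If $g_m=-\varphi_j$, then $s_{m-1,j}>0$, $s_{m,j}=s_{m-1,j}-a_m$ and $y_m=y_{m-1}+2a_m$.
\end{itemize}
The other coordinates do not change. Since $a_m\le1$, the induction is complete. Note that
\begin{equation}\label{norm}
\|S_m\|^2=\mu y_m^2+(1-\mu)\sum_js_{m,j}^2 .
\end{equation}

\medskip
\noindent\emph{Step 2.} In both cases $y_m+\sum_js_{m,j}$ grows by $a_m$, and it equals $1$ for $m=1$. So it equals $W_m$. By \eqref{norm} and Cauchy--Schwarz,
\[
W_m^2\le\Bigl(\frac1\mu+\frac m{1-\mu}\Bigr)\|S_m\|^2,
\]
which is \eqref{early}.

\medskip
\noindent\emph{Step 3.} Consider the potential
\[
\Psi_m:=y_m+\sum_j\bigl(s_{m,j}^2+2\min\{s_{m,j},0\}\bigr).
\]
Let $m\ge2$, $g_m=\pm\varphi_j$ and $s:=|s_{m-1,j}|\in[0,1]$. In both cases the square of the $j$-th coordinate changes by $a_m^2-2a_ms$. The remaining terms change by $2\min\{a_m,s\}$ in the first case, and by $2a_m-2\max\{a_m-s,0\}=2\min\{a_m,s\}$ in the second. Since $a_m,s\le1$,
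\[
\Psi_m-\Psi_{m-1}=a_m^2+2\bigl(\min\{a_m,s\}-a_ms\bigr)\ge a_m^2 .
\]
As $\Psi_1=1-\mu(1-\mu)$, it follows that
\[
\sum_js_{m,j}^2\ge\Psi_m-y_m\ge B_m-\mu(1-\mu)-y_m\ge B_m-\frac14-y_m .
\]
Insert this in \eqref{norm} and use $\mu y^2-(1-\mu)y\ge-(1-\mu)^2/(4\mu)$. We obtain
\[
\|S_m\|^2\ge(1-\mu)\Bigl(B_m-\frac14-\frac{1-\mu}{4\mu}\Bigr)=(1-\mu)\Bigl(B_m-\frac1{4\mu}\Bigr),
\]
which is \eqref{late}.
\end{proof}

For a suitable $\mu$, these two estimates together cover every step.

\begin{lemma}\label{lower}
Let $\alpha\ge1$ and $1\le n<\infty$, or let $\alpha>1$ and $n=\infty$. For the pair \eqref{equi} with $\mu=1/(2\sqrt{B_n})$, every realization satisfies
\[
\|r_m\|\ge\frac{\sqrt{B_n}-1/2}{W_n}\qquad\text{for all integers }1\le m\le n .
\]
\end{lemma}

\begin{proof}
Put $\nu:=1/\mu=2\sqrt{B_n}$ and
\[
Q:=\frac{B_n-\nu/4}{W_n^2}=\frac{(1-\mu)B_n}{W_n^2}.
\]
The assertion is that $\|r_m\|^2\ge(1-\mu)Q$.

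Suppose first that $1/Q\le2m+1$. For $k>m$,
\[
W_k^2-W_{k-1}^2=(2k^\alpha-1)a_k^2\ge(2m+1)a_k^2\ge a_k^2/Q .
\]
Summing over $m<k\le n$ gives $B_n-B_m\le Q(W_n^2-W_m^2)$, that is, $B_m-\nu/4\ge QW_m^2$. The assertion follows from \eqref{late}.

Suppose now that $1/Q>2m+1$. Since $W_n\ge B_n$, we also have
\[
\frac1Q\ge\frac{B_n}{1-\mu}\ge\frac{\nu^2}4(1+\mu+\mu^2)=\frac{\nu^2+\nu+1}4\ge2\nu-3,
\]
where the last inequality holds because $\nu^2-7\nu+13>0$. Averaging the two lower bounds gives $1/Q\ge m-1+\nu$. The assertion follows from \eqref{early}.
\end{proof}

The last ingredient is the behavior of $P_\alpha$ and $\sigma_\alpha$ near $\alpha=1$.

\begin{lemma}\label{asymp}
As $\varepsilon:=\alpha-1\to0^+$,
\[
P_\alpha\sim e^{-1/\varepsilon},\qquad\sigma_\alpha^2\sim\sqrt{\frac\pi{8\varepsilon}}\,(2e)^{-1/\varepsilon}.
\]
\end{lemma}

\begin{proof}
We assume $\varepsilon\le1$, write $N:=1/\varepsilon$, and use $|\ln(1-t)+t|\le t^2$ for $0\le t\le1/2$. First,
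\[
\ln P_\alpha=1-\zeta(\alpha)+\sum_{k\ge2}\bigl(\ln(1-k^{-\alpha})+k^{-\alpha}\bigr).
\]
By dominated convergence the sum tends to $\sum_{k\ge2}(\ln(1-1/k)+1/k)=\gamma-1$, where $\gamma$ is Euler's constant. Since $\zeta(\alpha)=N+\gamma+o(1)$, we get $\ln P_\alpha=-N+o(1)$.

Next let $k\ge1$ and $x\in[k,k+1]$. Both $\sum_{j>k}j^{-\alpha}$ and $Nx^{-\varepsilon}$ lie between $\int_{k+1}^\infty t^{-\alpha}dt$ and $\int_k^\infty t^{-\alpha}dt$, which differ by at most $1/k$. As $\sum_{j>k}j^{-2}\le1/k$,
\begin{equation}\label{tail}
\Bigl|\ln\prod_{j>k}(1-j^{-\alpha})+Nx^{-\varepsilon}\Bigr|\le\frac2k .
\end{equation}
Moreover $0\le\alpha\ln(x/k)\le2/k$. So the $k$-th term of the series for $\sigma_\alpha^2$ is within a factor $e^{\pm8/k}$ of $\int_k^{k+1}h$, where
\[
h(x):=x^{-2\alpha}\exp(-2Nx^{-\varepsilon}).
\]
The substitution $t=2Nx^{-\varepsilon}$ gives
\[
I:=\int_1^\infty h(x)\,dx=N(2N)^{-N-2}\int_0^{2N}t^{N+1}e^{-t}\,dt .
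\]
The probability density $t^{N+1}e^{-t}/\Gamma(N+2)$ has mean and variance $N+2$. By Chebyshev's inequality the last integral is asymptotic to $\Gamma(N+2)$, and Stirling's formula yields
\[
I\sim\tfrac14\sqrt{2\pi N}\,(2e)^{-N}.
\]
For a fixed integer $J$, the inequality $NJ^{-\varepsilon}\ge N-\ln J$ gives $\int_1^Jh\le J^3e^{-2N}=o(I)$. Hence the terms with $k<J$ are negligible, and every limit point of $\sigma_\alpha^2/I$ lies in $[e^{-8/J},e^{8/J}]$. Letting $J\to\infty$ shows that $\sigma_\alpha^2\sim I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For part 1, divide the bound of Lemma \ref{upper} by $W_n$, let $n\to\infty$ and use Lemma \ref{weights}. Part 2 is Lemma \ref{lower} with $n=\infty$. Together they give
\[
\sigma_\alpha-\frac{P_\alpha}2\le L_\infty(\alpha)\le U_\infty(\alpha)\le\sigma_\alpha+P_\alpha .
\]
Part 3 now follows from Lemma \ref{asymp}, which shows in particular that $P_\alpha/\sigma_\alpha\to0$.
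\end{proof}

\section{Some explicit cases}\label{cases}
\noindent\textbf{The case $\alpha=1$.} Here $a_k=1$ and $W_m=B_m=m$. Lemmas \ref{upper} and \ref{lower} show that the worst error of the RGA after $m$ steps, over all dictionaries and all $f\in A_1(\mathcal D)$, satisfies
\[
\frac1{\sqrt m}-\frac1{2m}\le\sup\|r_m\|\le\frac1{\sqrt m}+\frac1m .
\]
So the constant $2$ in the DeVore--Temlyakov estimate can be replaced by $1+m^{-1/2}$, and the limiting constant $1$ is sharp. By Theorem \ref{plane}, the corresponding supremum in $\mathbb R^2$ is exactly $2/m$ for $m\ge2$.

\medskip
\noindent\textbf{Large $\alpha$.} Since $\langle f,g_1\rangle\ge\|f\|^2$, we have $\|r_1\|^2\le\|f\|^2-\|f\|^4\le1/4$. Using $\|u_k\|\le2$ for $k\ge2$ in \eqref{energy} gives a second upper bound,
\begin{equation}\label{large}
U_\infty(\alpha)^2\le\tfrac14P_\alpha^2+4(\sigma_\alpha^2-P_\alpha^2).
\end{equation}
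We have $P_\alpha\le\sigma_\alpha\le1$, and $P_\alpha\to1$ as $\alpha\to\infty$. Hence $L_\infty(\alpha)$ and $U_\infty(\alpha)$ tend to $1/2$. The lower bound $\sigma_\alpha-P_\alpha/2$ is therefore asymptotically exact at both ends of the range $1<\alpha<\infty$.

\medskip
\noindent\textbf{The case $\alpha=2$.} The products telescope, giving $P_2=1/2$ and
\[
\sigma_2^2=\sum_{k\ge1}\frac1{k^2(k+1)^2}=\frac{\pi^2}3-3 .
\]
Theorem \ref{main} and \eqref{large} give $0.288\le L_\infty(2)\le U_\infty(2)\le0.472$. The bound of Theorem \ref{known2} is below $0.177$.

\section{The PRGA in dimensions two and three}\label{dimension}
For unit atoms, maximizing the correlation is the same as choosing a nearest atom. When $a_m=1$, the recursion \eqref{rec} is therefore the error diffusion map studied by Adler et al.\ \cite{A}, who proved that it has bounded convex invariant regions for every polytope. Related quantitative results appear in \cite{H}. We borrow the idea of an invariant region from that literature. For a planar dictionary there is an explicit one, namely $2A_1(\mathcal D)$, as a consequence of the following lemma.

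\begin{lemma}\label{kite}
Let $\mathcal D$ be a dictionary of $\mathbb R^2$ and $K:=A_1(\mathcal D)$. If $x\in2K$ and $g\in\mathcal D$ maximizes $\langle x,\cdot\rangle$ over $\mathcal D$, then
\[
x-g\in K\qquad\text{and}\qquad x-\langle x,g\rangle g\in2K .
\]
\end{lemma}

\begin{proof}
The set $K$ is the convex hull of the compact set $\overline{\mathcal D}$. Choose a finite symmetric set $F\subset\overline{\mathcal D}$ that spans $\mathbb R^2$, contains $g$, and has $x/2$ in its convex hull. Then $\operatorname{conv}F$ is a polygon inscribed in the unit circle, with $0$ in its interior.

Since $g$ maximizes $\langle x,\cdot\rangle$ over $F$, the vector $x$ lies in the sector around $g$ bounded by the rays through the midpoints of the two edges at $g$. Thus, for one of the two neighbors $g'$ of $g$ in $F$,
\[
x=2sg+t(g+g'),\qquad s,t\ge0 .
\]
The linear functional equal to $1$ at $g$ and at $g'$ is at most $1$ on $\operatorname{conv}F$. Applying it to $x/2$ gives $s+t\le1$. Therefore
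\[
x-g=sg+tg'+(1-s-t)(-g)\in K,\qquad x-\langle x,g\rangle g=tg'-t\langle g',g\rangle g\in2K .\qedhere
\]
\end{proof}

For lower bounds we use the observation behind \cite{BG,B}, which by \eqref{rec} takes the following form:
\begin{equation}\label{mono}
\text{if }\langle f,w\rangle=\sup_{g\in\mathcal D}\langle g,w\rangle,\text{ then }\langle S_m,w\rangle\text{ is nondecreasing for }m\ge1 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{plane}]
\noindent\emph{Step 1.} Let $K:=A_1(\mathcal D)$ and $c:=\max\{a_2,1/2\}$, and note that $a_2=1/(2^\alpha-1)$. We claim that $S_m\in2cK$ for all $m\ge1$. The second conclusion of Lemma \ref{kite}, with $x=2f$, gives $S_1\in K\subset2cK$.

Suppose that $S_{m-1}\in2cK$. The first conclusion, with $x=S_{m-1}/c$, gives $S_{m-1}-cg_m\in cK$, so $S_{m-1}+c(f-g_m)\in2cK$. Since $0<a_m\le c$, the vector $S_m$ lies on the segment between this point and $S_{m-1}$. This proves the claim. Hence $\|r_m\|\le2cP_{\alpha,m}$, which is the stated bound.

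\medskip
\noindent\emph{Step 2.} Write $v(t):=(\cos t,\sin t)$. For $0<\delta<\pi/5$ take
\[
\mathcal D:=\{\pm v(0),\pm v(-\delta),\pm v(2\delta)\},\qquad f:=\tfrac23v(0)+\tfrac13v(-\delta).
\]
The only possible first atom is $v(0)$, so $r_1=(0,-\frac13\sin\delta)$. Since $\sin2\delta>\sin\delta$, the only possible second atom is $-v(2\delta)$.

For $w:=v(-\delta/2)$ we have $\langle f,w\rangle=\cos(\delta/2)=\max_{g\in\mathcal D}\langle g,w\rangle$ and $\langle S_1,w\rangle>0$. By \eqref{mono}, for $m\ge2$,
\[
\|S_m\|\ge\langle S_2,w\rangle\ge a_2\Bigl(\cos\frac\delta2+\cos\frac{5\delta}2\Bigr)\ge2a_2\cos\frac{5\delta}2 .
\]
If $\alpha\le\log_23$, then $c=a_2$. Letting $\delta\to0$ proves that the bound is sharp and gives the value of $U_2(\alpha)$.

The same example shows that
\[
L_2(\alpha)\ge\min\Bigl\{\frac{\sin\delta}3,\ 2a_2P_\alpha\cos\frac{5\delta}2\Bigr\}.
\]
For fixed $\delta$, the second term is the smaller one when $\alpha$ is close to $1$. Letting $\alpha\to1^+$ and then $\delta\to0$, we get $L_2(\alpha)\sim U_2(\alpha)\sim2P_\alpha$. Lemma \ref{asymp} completes the proof.
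\end{proof}

In $\mathbb R^3$ we place $f$ at the center of a triangular face of $A_1(\mathcal D)$ and force the algorithm to choose atoms outside that face often. By \eqref{mono}, the error created by these choices is permanent.

\begin{proof}[Proof of Theorem \ref{space}]
Let $\varepsilon:=\alpha-1\in(0,1]$ and
\[
n:=\lceil2^{1/\varepsilon}\rceil,\qquad\mu:=n^{-\alpha}\le\frac12,\qquad\kappa:=\sqrt{1-\mu}>\frac7{10}.
\]
Let $e_0\in\mathbb R^3$ be a unit vector, and let $v_1,v_2,v_3$ be unit vectors orthogonal to $e_0$ with $\langle v_i,v_j\rangle=-1/2$ for $i\ne j$. Define
\[
f:=\sqrt\mu\,e_0,\qquad\varphi_i:=f+\kappa v_i,\qquad
\mathcal D:=\{\pm\varphi_1,\pm\varphi_2,\pm\varphi_3\}\cup\Bigl\{\frac{v_i-v_j}{\sqrt3}:i\ne j\Bigr\}.
\]
This is a dictionary with twelve atoms, and $f=(\varphi_1+\varphi_2+\varphi_3)/3\in A_1(\mathcal D)$.

Write $S_m=y_mf+V_m$ with $V_m\perp e_0$, and let $M_m$ be the median of the three numbers $\langle V_m,v_i\rangle$. The first atom is some $\varphi_i$, so $y_1=1-\mu\ge1/2$, $V_1=-\mu\kappa v_i$ and $M_1>0$.

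Call $k\ge2$ a \emph{face step} if $g_k\in\{\varphi_1,\varphi_2,\varphi_3\}$. At a face step $y_k=y_{k-1}$. At any other step $y_k\ge y_{k-1}+a_k$, and $M_k\ge M_{k-1}-a_k$ because $\|V_k-V_{k-1}\|\le a_k$.

\medskip
\noindent\emph{Step 1.} We show that at a face step, with $t:=\mu y_{k-1}>0$,
\begin{equation}\label{median}
M_{k-1}\le2t,\qquad M_k\ge M_{k-1}+\frac{a_k}{20}-3t .
\end{equation}
Let $x_1\ge x_2\ge x_3$ be the numbers $\langle V_{k-1},v_i\rangle$ in decreasing order, and put $p:=x_1-x_2$ and $q:=x_2-x_3$. Since $x_1+x_2+x_3=0$, we have $x_1=(2p+q)/3\ge0$ and $x_2=(q-p)/3$.

The chosen atom $\varphi_i$ satisfies $\langle V_{k-1},v_i\rangle=x_1$. Comparing it with the best of the six atoms orthogonal to $e_0$ gives
\[
t+\frac{2p+q}3\ge t+\kappa x_1\ge\frac{p+q}{\sqrt3}\ge\frac47(p+q).
\]
Hence $5q-2p\le21t$, and $M_{k-1}=x_2\le(5q-2p)/15\le2t$.

With $b:=\kappa a_k$, the three numbers after the step are $x_1-b$, $x_2+b/2$ and $x_3+b/2$. If $x_1-b\ge x_2+b/2$, then $M_k=x_2+b/2$. Otherwise
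\begin{align*}
M_k=\max\Bigl\{x_1-b,\ x_3+\frac b2\Bigr\}&\ge\frac27(x_1-b)+\frac57\Bigl(x_3+\frac b2\Bigr)\\
&=x_2+\frac{2p-5q}7+\frac b{14}\ge x_2-3t+\frac b{14}.
\end{align*}
Since $b/14\ge a_k/20$, \eqref{median} holds in both cases.

\medskip
\noindent\emph{Step 2.} We claim that $y_m\ge W_m/120$ for $1\le m\le n$. Suppose that this fails for some such $m$. Since $\mu\le m^{-\alpha}$, we have $\mu y_m<a_m/120$. As $(y_k)$ is nondecreasing and $(a_k)$ is nonincreasing, $\mu y_{k-1}\le a_k/120$ for $2\le k\le m$. By \eqref{median}, each face step $k\le m$ starts from a median of at most $1/60$ and raises it by at least $a_k/40$.

Let $X$ be the sum of $a_k$ over the face steps in $\{2,\dots,m\}$ other than the last one, and let $Y$ be the sum of $a_k$ over the steps in this range that are not face steps. Looking at the median just before the last face step, we find $X/40-Y\le1/60$. Thus $X\le40Y+1$, which also holds if there is no face step. The first step and the last face step each have weight at most $1$, so
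\[
W_m\le2+X+Y\le3+41Y\le41\Bigl(\frac12+Y\Bigr)\le41y_m .
\]
This contradicts $y_m<W_m/120$.

\medskip
\noindent\emph{Step 3.} We have $\|r_m\|\ge\sqrt\mu\,y_m/W_m$. Using Step 2 for $m\le n$, and $y_m\ge y_n$ for $m>n$, we obtain
\[
\inf_{m\ge1}\|r_m\|\ge\frac{\sqrt\mu}{120}\,\frac{W_n}{W_\infty}=\frac{n^{-\alpha/2}}{120}\prod_{j>n}(1-j^{-\alpha}).
\]
Since $n\le\frac32\,2^{1/\varepsilon}$ and $\alpha\le2$, we have $n^{-\alpha/2}\ge\frac{\sqrt2}3\,2^{-1/(2\varepsilon)}$. Since $n\ge2$ and $n^{-\varepsilon}\le1/2$, \eqref{tail} with $x=k=n$ shows that the product is at least $e^{-1}e^{-1/(2\varepsilon)}$. The stated bound follows from $\sqrt2/(360e)>10^{-3}$.

For $d>3$, add to $\mathcal D$ an orthonormal basis of the orthogonal complement of $\mathbb R^3$, with both signs. These atoms are never selected: they are orthogonal to the residuals, while the maximal correlation is at least $\langle r_m,f\rangle>0$. Therefore
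\[
10^{-3}(2e)^{-1/(2\varepsilon)}\le L_d(\alpha)\le U_d(\alpha)\le\sigma_\alpha+P_\alpha\qquad(3\le d\le\infty),
\]
and Lemma \ref{asymp} gives the two limits.
\end{proof}

The size of the error depends on the dictionary, but its presence hardly does. We close by showing that the conclusion of \cite{BG} holds for every dictionary except the whole unit sphere, for which $r_1=0$ always. We use the Bishop--Phelps theorem \cite{BP}: if $K$ is a closed convex subset of a real Banach space, the points of $K$ at which some nonzero continuous linear functional attains its maximum over $K$ are dense in the boundary of $K$.

\begin{proposition}
Let $\mathcal D$ be a dictionary such that $\max_{g\in\mathcal D}\langle x,g\rangle$ exists for every $x\in\mathbb H$. If $\mathcal D$ is not the unit sphere of $\mathbb H$, there are $f\in A_1(\mathcal D)$ and $c>0$ such that, for every $\alpha>1$ and every realization,
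\[
\inf_{m\ge1}\|f-\mathcal T_m^r(f)\|\ge cP_\alpha .
\]
\end{proposition}

\begin{proof}
Let $K:=A_1(\mathcal D)$ and take a unit vector $x\notin\mathcal D$. Then $\max_{g\in\mathcal D}\langle x,g\rangle<1$, so $x\notin K$. Hence the segment $[0,x]$ contains a boundary point of $K$ of norm less than $1$. The Bishop--Phelps theorem gives $f\in K$ with $\|f\|<1$ and a unit vector $w$ such that
\[
\beta:=\langle f,w\rangle=\max_{g\in\mathcal D}\langle g,w\rangle .
\]
Here $\beta>0$, because $\mathcal D$ is symmetric and has dense span. By \eqref{mono},
\[
\|S_m\|\ge\langle S_1,w\rangle=\beta-\langle f,g_1\rangle\langle g_1,w\rangle\ge\beta(1-\|f\|)=:c>0 .
\]
Dividing by $W_m\le1/P_\alpha$ completes the proof.
\end{proof}

\begin{thebibliography}{10}

\bibitem{A} R. L. Adler, B. Kitchens, M. Martens, C. Pugh, M. Shub, C. Tresser, \emph{Convex dynamics and applications}, Ergodic Theory Dynam. Systems 25 (2005), 321--352.

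\bibitem{BLO} F. Bach, S. Lacoste-Julien, G. Obozinski, \emph{On the equivalence between herding and conditional gradient algorithms}, Proc. ICML (2012), arXiv:1203.4523.

\bibitem{BCDD} A. R. Barron, A. Cohen, W. Dahmen, R. A. DeVore, \emph{Approximation and learning by greedy algorithms}, Ann. Statist. 36 (2008), 64--94.

\bibitem{B} P. M. Bern\'a, \emph{Step-size decay and structural stagnation in greedy sparse learning}, arXiv:2603.07703 (2026).

\bibitem{BG} P. M. Bern\'a, A. Garc\'ia, \emph{Convergence analysis of greedy algorithms with adaptive relaxation in Hilbert spaces}, arXiv:2602.01421 (2026).

\bibitem{BP} E. Bishop, R. R. Phelps, \emph{The support functionals of a convex set}, Proc. Sympos. Pure Math. VII, Amer. Math. Soc. (1963), 27--35.

\bibitem{DT} R. A. DeVore, V. N. Temlyakov, \emph{Some remarks on greedy algorithms}, Adv. Comput. Math. 5 (1996), 173--187.

\bibitem{FG} R. M. Freund, P. Grigas, \emph{New analysis and results for the Frank--Wolfe method}, Math. Program. 155 (2016), 199--230.

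\bibitem{G} A. Garc\'ia, \emph{Greedy algorithms: a review and open problems}, J. Inequal. Appl. 2025, 11 (2025).

\bibitem{H} T. Harks, \emph{Polyhedral invariance and quantitative bounds for robust greedy dynamics}, arXiv:2609.18342 (2026).

\end{thebibliography}
\end{document}
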